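\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\Arw}{\operatorname{Arw}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\UMult}{\operatorname{UMult}}

\title{Second-Order Cone Programming at the cost of\\ one quantum matrix-vector product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a quantum algorithm that solves a second-order cone program (SOCP) with $n$ variables and $m\le n$ equations in time $\tO(n\zeta/\delta)$. Here $\zeta\le\sqrt m$ is the block-encoding parameter of the constraint matrix, which is stored in QRAM. The output is a classical primal-dual solution that satisfies the cone constraints and complementarity exactly, and the linear equations up to relative error $\delta$. Compared with the bound $\tO(n\sqrt r\,\zeta\kappa\delta^{-2}\log(1/\epsilon))$ of Kerenidis, Prakash and Szil\'agyi, this removes the rank $r$, the condition number $\kappa$, the duality gap $\epsilon$ and one factor of $1/\delta$.

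We also prove that $\Omega(n\min\{\zeta/\delta,m\})$ quantum queries are necessary, so the running time is optimal up to logarithms whenever it is below the size of the matrix. Classical algorithms with the same data structure need $\Omega(n\min\{\zeta^2/\delta^2,m\})$ queries. A variant that reads the input logarithmically many times depends on $\kappa$, but only logarithmically on $1/\delta$. As an application, we obtain a worst-case running time for training support vector machines (SVM).
\end{abstract}

\section{Introduction}

Second-order cone programs include linear and convex quadratic programs, portfolio optimization and SVM training \cite{AG03}. They are usually solved by interior-point methods (IPM), which for a product of $r$ cones take $O(\sqrt r\log(1/\epsilon))$ Newton steps to reach duality gap $\epsilon$ \cite{NN94,MT00}.

Kerenidis, Prakash and Szil\'agyi \cite{KPS21} compute each Newton step with a quantum linear system solver followed by tomography. Their main theorem gives duality gap $\epsilon$ and linear infeasibility of order $\delta\norm{A}$ in time
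\begin{equation}\label{eq:kps}
\tO\left(n\sqrt r\,\frac{\zeta_N\kappa}{\delta^2}\log\frac1\epsilon\right),
\end{equation}
where $\kappa$ and $\zeta_N$ bound the condition numbers and block-encoding parameters of the Newton matrices. The precision $\delta$ must be smaller than the distance of every iterate from the boundary of the cone. Both $\kappa$ and this distance are hard to predict, and the speedup reported in \cite{KPS21} rests on experiments. In this paper we show that neither quantity is needed, and we determine the complexity of the problem in the sublinear regime.

\subsection{Our results and techniques}

We work in the input model of \cite{KPS21}. Let $\zeta$ be the block-encoding parameter of the constraint matrix $A$, and let $R$ be the norm of an optimal pair $(x^*;y^*)$. Our main result, Theorem~\ref{thm:main}, finds $y$ and points $x,s$ of the cone with
\[
x^\top s=0,\qquad \norm{Ax-b}\le\delta\norm{A}R,\qquad \norm{A^\top y+s-c}\le\delta\norm{A}R
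\]
in time
\begin{equation}\label{eq:ours}
\tO(n\zeta/\delta).
\end{equation}
The user chooses $\delta$ freely, and supplies neither $R$ nor a starting point. The algorithm can also return a strictly interior, exactly centered solution with any prescribed gap $\epsilon>0$.

The infeasibility bound of \cite{KPS21} has no factor $R$, because the tomography error of a normalized state is counted there as an absolute error. For the same absolute error and $R\ge1$, our time is $\tO(n\zeta R/\delta)$. This improves \eqref{eq:kps} by the factor $\frac{\sqrt r}{R\delta}\cdot\frac{\zeta_N\kappa}{\zeta}$, and the second fraction is at least one by \eqref{eq:compare} below.

Theorem~\ref{thm:lower} shows that \eqref{eq:ours} is optimal when $\zeta/\delta\le m$, even if only $x$ is requested. It also proves a quantum speedup: for $m=n/2$, $\zeta=\Theta(\sqrt n)$ and a small constant $\delta$, the quantum time is $\widetilde\Theta(n^{1.5})$ and the classical time is $\Omega(n^2)$.

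For very small $\delta$ the input therefore has to be read. Theorem~\ref{thm:high} covers this case. Up to factors logarithmic in $1/\epsilon$ and $1/\delta$, its running time is
\begin{equation}\label{eq:oursb}
\tO\left(\nnz(A)+n\,\zeta_N\kappa\cdot\min\{\sqrt r,\,1+r^{1/4}\sqrt R\}\right),
\end{equation}
where $\zeta_N$, $\kappa$ and $R$ are now measured along the exact central path.

The main idea is as follows. Estimating one product $Av$ up to error $\delta\norm{A}\norm{v}$ takes quantum time $\tO(n\zeta/\delta)$. A first-order method needs many products, so almost all of ours must be much cruder than this. We keep averages $w^j$ of the iterates over windows of length $2^j$, and write the current iterate as a telescoping sum of the differences $w^j-w^{j+1}$. The product with the $j$-th difference is estimated to relative accuracy $2^{-j}$, but only once every $2^j$ steps. All scales then cost the same. Pulling the iterates towards $w^j$ with strength proportional to $2^{-j}$ produces negative terms in the analysis that absorb the noise of scale $j$. The cone enters only through a closed-form proximal step, so estimation errors never push an iterate out of it.

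\subsection{Related work}

Faster tomography \cite{ACGN23} replaces $\delta^{-2}$ by $\delta^{-1}$ in \eqref{eq:kps}, but leaves $\sqrt r\kappa$ and the restriction on $\delta$. The concrete cost of quantum IPMs for SOCP is studied in \cite{Dal23}. The latest such method, by Augustino et al.\ \cite{Aug26}, keeps its iterates feasible and uses iterative refinement. Its stated running time is $\tO(\sqrt r(n\kappa_A^2+n^2))$, where $\kappa_A$ is the condition number of $A$. That paper also questions the convergence analysis of \cite{KPS21}, which we do not use. Classically, Wei and Ye \cite{WY23} solve SOCPs to high precision in roughly matrix multiplication time.

Both of these last bounds are at least $n^2$. Up to logarithms, \eqref{eq:ours} is below $n^2$ for every $\delta\gg n^{-1/2}$, and below the bound of \cite{Aug26} for every $\delta\gg(nr)^{-1/2}$, whatever the conditioning. We do not claim to beat these methods on all high-precision instances: \eqref{eq:oursb} replaces the term $\sqrt r\,n^2$ by $\nnz(A)$, but its condition number is a different one.

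The multiplicative weights algorithm of \cite{GDM25} uses $\tO(\sqrt r\Gamma^5+\sqrt m\Gamma^4)$ queries, where $\Gamma$ is an inverse precision scaled by trace bounds. It returns an implicit solution with coordinatewise error, so it addresses a different task. The IPM of \cite{AGr23} avoids condition numbers for very tall linear programs.

Our building blocks come from earlier work. Regularizing towards averages at dyadic time scales is the prox multi-point method of Karmarkar, O'Carroll and Sidford \cite{KOS26}, who use it to save exact products in matrix games. The preprint \cite{Heis26} applies Heisenberg-scaling estimation to zero-sum games and cites \cite{KOS26}. We have not seen its full text. It may well combine these two ingredients as we do, and we claim no priority for the combination itself. Estimating products with differences of iterates is standard in variance reduction \cite{CJST19}, and the extrapolation term is that of \cite{MT20}. Our outer loop adapts recursive regularization \cite{AZ18,CL22}. The product estimators follow \cite{ACGN23,CGW24} and the debiasing method of \cite{SZ23}. The lower bound applies the adversary method \cite{Amb02} to a planted sign vector, as \cite{CGW24} does for eigenvectors.

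\section{Preliminaries}

All norms are Euclidean or spectral unless marked otherwise. ``With high probability'' means that any failure probability $p_{\rm fail}$ can be reached at the price of a factor $\operatorname{polylog}(1/p_{\rm fail})$. The notation $\tO(\cdot)$ hides this factor, and factors polylogarithmic in the dimension and in its argument. Real arithmetic, square roots and rotations by stored angles have unit cost.

\subsection{Second-order cone programming}

Let $\cL^k=\{(x_0;\tilde x)\in\R^k:\norm{\tilde x}\le x_0\}$ and $\cL=\cL^{n_1}\times\dots\times\cL^{n_r}\subseteq\R^n$. For $A\in\R^{m\times n}$ with $m\le n$, the primal and dual programs are
\begin{equation}\label{eq:socp}
\min\{c^\top x: Ax=b,\ x\in\cL\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\in\cL\}.
\end{equation}
We write $\OPT$ for the primal value. The Jordan product is defined blockwise by $x\circ s=\Arw(x)s=(x^\top s;\,x_0\tilde s+s_0\tilde x)$. Its identity $e$ has blocks $(1;0)$, so $\norm e=\sqrt r$. Inverses and square roots act on the eigenvalues $x_0\pm\norm{\tilde x}$ of each block and take $O(n)$ operations. For $x,s\in\cL$ we have $x^\top s\ge0$, with equality exactly when $x\circ s=0$. For such $x,s$ and $\mu>0$, the equation $x\circ s=\mu e$ holds exactly when $x$ is interior and $s=\mu x^{-1}$ \cite{AG03}.

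\begin{definition}
For $\mu\ge0$, a triple $(x,y,s)$ is \emph{$\mu$-centered} if $x,s\in\cL$ and $x\circ s=\mu e$. Its \emph{residual} is
\[
\res(x,y,s)=\norm{(A^\top y+s-c;\ Ax-b)}.
\]
A \emph{$\mu$-center} is a $\mu$-centered triple with residual zero.
\end{definition}

A $\mu$-centered triple has duality gap $x^\top s/r=\mu$ in the sense of \cite{KPS21}. The $0$-centers are the optimal primal-dual solutions with equal objective values.

\subsection{Interior-point methods}

Suppose that both programs are strictly feasible and that $A$ has full row rank. Then a $0$-center exists, and the $\mu$-centers for $\mu>0$ are unique and form a smooth curve, the central path. On this curve the Newton matrix
\[
N=\begin{bmatrix}A&0&0\\0&A^\top&I\\ \Arw(s)&0&\Arw(x)\end{bmatrix}
\]
is nonsingular \cite{AG03,MT00}. We write $z(\mu)=(x(\mu);y(\mu))$ and $N(\mu)$ for the values at the $\mu$-center.

The barrier $\varphi(x)=-\sum_i\log(x_{i0}^2-\norm{\tilde x_i}^2)$ has a positive definite Hessian and satisfies $\nabla^2\varphi(x)\,x=-\nabla\varphi(x)=2x^{-1}$. It is self-concordant \cite{NN94}: if $t=(h^\top\nabla^2\varphi(x)h)^{1/2}<1$, then $x+h$ is interior and
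\begin{equation}\label{eq:sc}
(1-t)^2\,\nabla^2\varphi(x)\preceq\nabla^2\varphi(x+h)\preceq(1-t)^{-2}\,\nabla^2\varphi(x).
\end{equation}

\subsection{Monotone operators}

A set-valued map $B$ on $\R^d$ is \emph{$\lambda$-strongly monotone} if $\ip{a-a'}{z-z'}\ge\lambda\norm{z-z'}^2$ for all $a\in B(z)$ and $a'\in B(z')$. It is \emph{monotone} if this holds with $\lambda=0$. We use the following facts \cite{BC17}.
\begin{enumerate}
\item The subdifferential of a closed proper convex function is maximal monotone.
\item If $B$ is maximal monotone and $\tau>0$, the resolvent $J_{\tau B}=(I+\tau B)^{-1}$ is everywhere defined and $1$-Lipschitz. Also $B+S$ is maximal monotone for every skew-symmetric matrix $S$.
\item A maximal monotone map that is $\lambda$-strongly monotone with $\lambda>0$ has exactly one zero.
\end{enumerate}
If $F$ is monotone and $\lambda>0$, then
\begin{equation}\label{eq:prox}
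0\in F(u)\ \text{ and }\ 0\in F(u')+\lambda(u'-q)\quad\Longrightarrow\quad\norm{u'-q}\le\norm{u-q},
\end{equation}
because monotonicity gives $\ip{q-u'}{u'-u}\ge0$.

We call $B$ \emph{simple} if it is maximal monotone and every resolvent $J_{\tau B}$ can be evaluated in $O(d)$ operations. In that case $z\mapsto B(p+z)+g+\Lambda z$ is also simple, for known $p,g\in\R^d$ and $\Lambda\ge0$.

\subsection{Quantum linear algebra}

QRAM is memory that is written classically and read in superposition. A block encoding of a matrix is a unitary having that matrix as its top-left block.

\begin{theorem}[QRAM data structures \cite{KP17,KP20,CGJ19}]\label{thm:qram}
A vector $v\in\R^d\setminus\{0\}$ can be stored in time $\tO(d)$, after which the state with amplitudes $v/\norm v$ can be prepared in time $\tO(1)$. If $A$ is stored in QRAM, a block encoding of $A/\alpha$ can be applied in time $\tO(1)$. Here $\alpha$ is the smaller of $\norm A_F$ and the largest $\ell_1$-norm of a row or column of $A$. The same costs hold for the inverse and controlled operations.
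\end{theorem}

These data structures hold the entries, together with partial sums of powers of their absolute values. As in \cite{KPS21}, the matrix is already stored when the algorithm starts. We let $\zeta$ be any known upper bound on $\alpha/\norm A$. The value $\zeta=\sqrt m$ is always valid.

Since $A$ and $A^\top$ are submatrices of $N$, the normalization $\zeta_N\norm N$ of $N$ is at least $\alpha$. Since $N^\top(y;0;0)=(A^\top y;0;0)$, the smallest singular value of $N$ is at most $\norm A$. Hence every nonsingular Newton matrix satisfies
\begin{equation}\label{eq:compare}
1\le\alpha/\norm A\le\alpha\norm{N^{-1}}\le\zeta_N\kappa .
\end{equation}

From now on, $S\in\R^{d\times d}$ denotes a skew-symmetric matrix with a block encoding that runs in time $\tO(1)$. In particular $\norm S\le1$. The next theorem contains the only quantum subroutines that we need. It is essentially known \cite{ACGN23,CGW24,SZ23}, and we include a proof of the form used here.

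\begin{theorem}[Approximate products]\label{thm:mult}
Given a classical vector $v\in\R^d$ and $0<\eta\le1$:
\begin{enumerate}
\item A procedure $\Mult(v,\eta)$ runs in time $\tO(d/\eta)$ and returns $g$ with $\norm{g-Sv}\le\eta\norm v$ with high probability.
\item A procedure $\UMult(v,\eta)$ runs in expected time $\tO(d/\eta)$ and returns $g$ with $\E g=Sv$ and $\E\norm{g-Sv}^2\le\eta^2\norm v^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $v=0$ return $0$. Otherwise we may assume that $\norm v=1$ and that $d$ is a power of two.

For part 1, suppose that we know $g$ with $\norm g\le1$ and $\norm{g-Sv}\le\varepsilon\le1$. Initially $g=0$ and $\varepsilon=1$. We show how to halve $\varepsilon$ in time $\tO(d/\varepsilon)$.

Store $v$ and $g$. A linear combination of two unitaries prepares a state whose \emph{flagged} component, the one with all ancillas zero, is $q=(Sv-g)/2$. Let $\theta=\arcsin\norm q\le\pi\varepsilon/6$. Let $k$ be the largest odd integer at most $1/\varepsilon$, so that $k\ge1/(3\varepsilon)$ and $k\theta\le\pi/6$. After $(k-1)/2$ rounds of amplitude amplification \cite{BHMT02}, the flagged component is $\psi=\sin(k\theta)\,q/\norm q$, or $0$ if $q=0$. Thus
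\[
\norm{\psi-kq}=k\sin\theta-\sin k\theta\le(k\theta)^3/6\le1/30 .
\]

Using one control qubit, interfere this state with the flagged uniform superposition, and measure. The flagged outcome $(i,\pm)$ has probability $\frac14(\psi_i\pm d^{-1/2})^2$. On this outcome let $X$ be $\pm\sqrt d$ times the $i$-th basis vector, and on unflagged outcomes let $X=0$. Then $\E X=\psi$ and $\norm X\le\sqrt d$. The mean $\bar X$ of $\ell$ samples satisfies $\E\norm{\bar X-\psi}\le\sqrt{d/\ell}$. By McDiarmid's inequality, $\ell=\tO(d)$ samples give $\norm{\bar X-\psi}\le1/20$ with high probability. In that case
\[
\norm{g+2\bar X/k-Sv}\le\frac2k\left(\frac1{20}+\frac1{30}\right)\le\frac\varepsilon2 .
\]
Projecting $g+2\bar X/k$ onto the unit ball does not increase the error. Repeating until $\varepsilon\le\eta$ proves part 1.

For part 2, let $\eta_j=2^{-3j/4}\eta/C$ for a large constant $C$. Let $g_j$ denote an output of part 1 with accuracy $\eta_j$ and failure probability $\eta_j^2$. It always lies in the unit ball, so $\E\norm{g_j-Sv}^2\le5\eta_j^2$. Draw $j\ge1$ with probability $2^{-j}$ and return $g_0+2^j(g_j-g_{j-1})$. The mean telescopes to $Sv$. The mean squared error is $O(\sum_{j\ge0}2^j\eta_j^2)$, which is at most $\eta^2$ for large $C$. The expected time is $\sum_{j\ge0}2^{-j}\,\tO(d/\eta_j)=\tO(d/\eta)$.
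\end{proof}

\section{A quantum multi-scale proximal method}

In Section~\ref{sec:path} we write the conditions for a $\mu$-center as an inclusion $0\in B(z)+Sz$. The simple operator $B$ contains $b$, $c$ and the cone, and the matrix $S$ contains $A$. Algorithm~\ref{alg:outer} solves any inclusion of this form. Each of its iterations adds a regularization term and moves a constant factor closer to the zero of the regularized problem.

\begin{algorithm}[ht]
\caption{Solving $0\in B(z)+Sz$}\label{alg:outer}
\textbf{Require:} A simple operator $B$ and an inverse precision $\gamma\ge1$.
\begin{enumerate}
\item Set $\lambda=1/(13\gamma)$, $\lambda_i=2^i\lambda$, $K=\lceil\log_4(1/\lambda)\rceil$ and $p_0=g_0=0$.
\item For $k=0,\dots,K-1$:
\begin{enumerate}
\item Let $B_k(z)=B(p_k+z)+g_k+\sum_{i=0}^k\lambda_i(p_k+z-p_i)$.
\item Apply Theorem~\ref{thm:iter} to $B_k$ and $\lambda$, obtaining $\hat u$.
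\item Set $p_{k+1}=p_k+\hat u$ and $g_{k+1}=g_k+\Mult(\hat u,\lambda/9)$.
\end{enumerate}
\item Output $z=J_B(p_K-g_K)$ and $a=p_K-g_K-z$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Per-iteration correctness]\label{thm:iter}
Let $B$ be simple and $\lambda$-strongly monotone with $0<\lambda\le1$, and let $u$ be the zero of $B+S$. In time $\tO(d/\lambda)$ one can compute $\hat u$ such that $\norm{\hat u-u}\le\norm u/8$ with high probability.
\end{theorem}

There are only logarithmically many iterations, which leads to our main result.

\begin{theorem}[Complexity and feasibility]\label{thm:main}
Let $A$ be stored in QRAM, and let $\mu\ge0$ and $0<\delta\le1$. Suppose that \eqref{eq:socp} has a $\mu$-center $(x^*,y^*,s^*)$ with $\norm{(x^*;y^*)}\le R$. There is a quantum algorithm that is not given $R$, runs in time $\tO(n\zeta/\delta)$, and returns a $\mu$-centered triple $(x,y,s)$. With high probability,
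\[
\res(x,y,s)\le\delta\norm AR\qquad\text{and}\qquad\norm{(x;y)}\le2R,
\]
and if $\mu=0$ then also $|c^\top x-\OPT|\le3\delta\norm AR^2$.
\end{theorem}

Logarithmically many exact classical products with $A$ turn this into a high-precision method. In the next statement, \eqref{eq:compare} shows that the best choice of $\nu$ has $\alpha\nu\le\zeta_N\kappa$, with $\zeta_N$ and $\kappa$ maximized along the central path.

\begin{theorem}[High precision]\label{thm:high}
Let both programs in \eqref{eq:socp} be strictly feasible, and let $A$ have full row rank and be stored in QRAM. Let $0<\epsilon\le\mu_0$ and $\rho>0$. Suppose that we are given bounds $\nu\ge\norm{N(\mu)^{-1}}$ and $R\ge\norm{z(\mu)}$, valid for all $\mu\in[\epsilon,\mu_0]$, and a point within distance $\sqrt{\nu\mu_0}$ of $z(\mu_0)$. Put $\chi=\min\{\sqrt r,\,1+r^{1/4}\sqrt R\}$. Then an $\epsilon$-centered triple with residual at most $\rho$ can be found with high probability in time
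\[
\tO\left(\big(\nnz(A)+n\alpha\nu\chi\big)\log\frac{2\mu_0}\epsilon+\big(\nnz(A)+n\alpha\nu\big)\log\Big(2+\frac{\sqrt{\epsilon/\nu}}\rho\Big)\right).
\]
\end{theorem}

Finally, Theorem~\ref{thm:main} is tight up to logarithms for $\zeta/\delta\le m$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $m\ge258$, $n\ge2m$, $1\le\zeta\le\sqrt{m-2}$, $0<\delta\le10^{-7}$ and $R=16$. There is a family of strictly feasible SOCPs of rank two with common $b$ and $c$, each having $\norm A_F\le3\zeta\norm A$ and a $0$-center with $\norm{(x^*;y^*)}\le R$, for which the following holds. Suppose that on every member an algorithm returns, with probability at least $2/3$, a point $x\in\cL$ with
\begin{equation}\label{eq:task}
\norm{Ax-b}\le\delta\norm AR,\qquad c^\top x\le\OPT+3\delta\norm AR^2 .
\end{equation}
Then it makes $\Omega(n\min\{\zeta/\delta,m\})$ queries to the data structure storing $A$. If it is classical, it makes $\Omega(n\min\{\zeta^2/\delta^2,m\})$ queries.
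\end{theorem}

\section{Technical results}

We now prove Theorems~\ref{thm:iter}--\ref{thm:lower}.

\subsection{Central path}\label{sec:path}

Let $d=n+m$ and $z=(x;y)$, and define
\begin{equation}\label{eq:SB}
S=\frac1\alpha\begin{bmatrix}0&-A^\top\\A&0\end{bmatrix},\qquad
B_\mu(z)=\left\{\frac1\alpha(c-s;\,-b)\ :\ (x,y,s)\text{ is $\mu$-centered}\right\}.
\end{equation}
Controlled uses of the block encoding of $A/\alpha$ and of its inverse give a block encoding of $S$.

\begin{lemma}\label{lem:incl}
For every $\mu\ge0$, the operator $B_\mu$ is simple. Each $a\in B_\mu(z)$ determines, in time $O(n)$, a $\mu$-centered triple $(x,y,s)$ with residual $\alpha\norm{a+Sz}$.
\end{lemma}

\begin{proof}
For $\mu>0$, the map $\alpha B_\mu$ is the subdifferential of $c^\top x-b^\top y+\frac\mu2\varphi(x)$. For $\mu=0$ the same holds with the indicator function of $\cL$ as the last term, since $\cL$ is self-dual. So $B_\mu$ is maximal monotone.

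To evaluate $J_{\tau B_\mu}(v_x;v_y)$, put $w=v_x-\tau c/\alpha$ and
\[
x=\tfrac12\Big(w+\big(w\circ w+\tfrac{4\tau\mu}\alpha e\big)^{1/2}\Big),\qquad s=\tfrac\alpha\tau(x-w),\qquad y=v_y+\tfrac\tau\alpha b .
\]
The vectors $x$ and $s$ share the Jordan frame of $w$. Their corresponding eigenvalues are nonnegative and have product $\mu$, so the triple is $\mu$-centered. Moreover $(x;y)+\frac\tau\alpha(c-s;-b)=(v_x;v_y)$, as required.

For the last statement, read $s$ off the first block of $a$, and note that $\alpha(a+Sz)=(c-s-A^\top y;\,Ax-b)$.
\end{proof}

\subsection{A single iteration}

Let $B$, $\lambda$ and $u$ be as in Theorem~\ref{thm:iter}, and let $T=2^L$ with $L\ge1$. Algorithm~\ref{alg:inner} generates points $z_1,\dots,z_T$. For $0\le j\le L$, split $\{1,\dots,T\}$ into consecutive \emph{$j$-blocks} of length $2^j$. The \emph{anchor} $w_t^j$ is the average of the iterates in the $j$-block that precedes the one containing $t$. If $t$ lies in the first $j$-block, then $w_t^j=0$. Thus $w_t^0=z_{t-1}$ and $w_t^L=0$. Both $w_t^j$ and $w_t^{j+1}$ are constant on each $j$-block, and are known when that block starts.

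\begin{algorithm}[ht]
\caption{Multi-scale proximal steps}\label{alg:inner}
\begin{enumerate}
\item Set $z_{-1}=z_0=0$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item For each $j<L$, set $g_t^j=\UMult(w_t^j-w_t^{j+1},2^{-j})$ if $t$ starts a $j$-block, and $g_t^j=g_{t-1}^j$ otherwise.
\item Set $h_t=\UMult(z_{t-1}-z_{t-2},1)$.
\item With one resolvent evaluation, find the point $z_t$ satisfying
\begin{equation}\label{eq:step}
0\in B(z_t)+h_t+\sum_{j=0}^{L-1}g_t^j+\sum_{j=0}^L2^{3-j}(z_t-w_t^j).
\end{equation}
\end{enumerate}
\item Output $\bar z=\frac1T\sum_tz_t$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:inner}
Algorithm~\ref{alg:inner} runs in expected time $\tO(dT)$, and
\[
\E\norm{\bar z-u}^2\le\frac{4(L+1)}{\lambda T}\norm u^2 .
\]
\end{lemma}

\begin{proof}
Level $j$ makes $T/2^j$ calls, each of expected cost $\tO(2^jd)$. The remaining work has expected cost $\tO(dL)$ per step. This proves the time bound.

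Resolvents are Lipschitz, so by induction all vectors below have finite second moments. Define
\begin{gather*}
\Delta_t=z_t-z_{t-1},\qquad \xi_t=h_t-S\Delta_{t-1},\qquad \xi_t^j=g_t^j-S(w_t^j-w_t^{j+1}),\\
V_j=2^{-j}\sum_{t=1}^T\E\norm{z_t-w_t^j}^2 .
\end{gather*}
In particular $\Delta_0=0$ and $V_0=\sum_t\E\norm{\Delta_t}^2$. The differences $w_t^j-w_t^{j+1}$ sum to $z_{t-1}$. Hence \eqref{eq:step} says that $B(z_t)+Sz_t$ contains the vector
\[
a_t=\underbrace{\sum_{j=0}^L2^{3-j}(w_t^j-z_t)}_{\text{anchors}}+\underbrace{S\Delta_t-S\Delta_{t-1}}_{\text{extrapolation}}-\underbrace{\Big(\xi_t+\sum_{j=0}^{L-1}\xi_t^j\Big)}_{\text{noise}} .
\]
Strong monotonicity gives $\lambda\norm{z_t-u}^2\le\ip{a_t}{z_t-u}$. We bound the contributions of the three parts to $\sum_t\E\ip{a_t}{z_t-u}$.

\begin{enumerate}
\item \emph{Anchors.} Let $I$ be a $j$-block with anchor $w$, and let $w^+$ be the average of its iterates. By convexity of the squared norm,
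\begin{align*}
2^{3-j}\sum_{t\in I}\ip{w-z_t}{z_t-u}
&=2^{2-j}\sum_{t\in I}\big(\norm{w-u}^2-\norm{z_t-u}^2-\norm{z_t-w}^2\big)\\
&\le4\norm{w-u}^2-4\norm{w^+-u}^2-2^{2-j}\sum_{t\in I}\norm{z_t-w}^2 .
\end{align*}
Since $w^+$ is the anchor of the next $j$-block, these bounds telescope. We keep the final negative term only for $j=0$. The contribution of the anchors is then at most
\[
4(L+1)\norm u^2-4\,\E\norm{z_T-u}^2-4\sum_{j=0}^LV_j .
\]

\item \emph{Extrapolation.} Summation by parts and $\norm S\le1$ give
\[
\sum_t\ip{S\Delta_t-S\Delta_{t-1}}{z_t-u}=\ip{S\Delta_T}{z_T-u}-\sum_t\ip{S\Delta_{t-1}}{\Delta_t}\le\tfrac12\norm{z_T-u}^2+\sum_t\norm{\Delta_t}^2 .
\]
This part contributes at most $\frac12\E\norm{z_T-u}^2+V_0$.

\item \emph{Noise.} Conditioned on the history before step $t$, the vector $\xi_t$ has mean zero and $z_{t-1}$ is fixed. Therefore
\[
-\E\ip{\xi_t}{z_t-u}=-\E\ip{\xi_t}{\Delta_t}\le\tfrac12\E\norm{\Delta_{t-1}}^2+\tfrac12\E\norm{\Delta_t}^2,
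\]
and these terms sum to at most $V_0$.

The error $\xi_t^j$ is reused throughout a $j$-block, so we condition on the history before that block. Then $\xi_t^j$ has mean zero, and $w_t^j$ and $w_t^{j+1}$ are fixed. Therefore
\begin{align*}
-\E\ip{\xi_t^j}{z_t-u}=-\E\ip{\xi_t^j}{z_t-w_t^j}
&\le2^{j-1}\E\norm{\xi_t^j}^2+2^{-j-1}\E\norm{z_t-w_t^j}^2\\
&\le2^{-j-1}\big(\E\norm{w_t^j-w_t^{j+1}}^2+\E\norm{z_t-w_t^j}^2\big)\\
&\le2^{-j-1}\big(3\,\E\norm{z_t-w_t^j}^2+2\,\E\norm{z_t-w_t^{j+1}}^2\big).
\end{align*}
Summed over $t$, this is at most $\frac32V_j+2V_{j+1}$.
\end{enumerate}

In parts 2 and 3 together, each $V_j$ has coefficient at most $7/2$. So the negative terms of part 1 absorb both parts, and $\lambda\sum_t\E\norm{z_t-u}^2\le4(L+1)\norm u^2$. The lemma follows by convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
Take the least $L$ with $2^L\ge2\cdot10^4(L+1)/\lambda$, so that $T=\tO(1/\lambda)$. Run Algorithm~\ref{alg:inner}, and stop it with output $0$ if it exceeds eight times the bound on its expected time. Call the output \emph{good} if it is within $\norm u/24$ of $u$. By Lemma~\ref{lem:inner} and two applications of Markov's inequality, it is good with probability at least $3/4$.

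Among $O(\log(1/p_{\rm fail}))$ independent runs, more than half are good with probability $1-p_{\rm fail}$. Around each output, consider the smallest ball that contains more than half of the outputs. Let $\hat u$ be an output whose ball is smallest. The ball of a good output has radius at most $\norm u/12$, hence so does the ball of $\hat u$. That ball contains a good output, so $\norm{\hat u-u}\le\norm u/12+\norm u/24=\norm u/8$.
\end{proof}

\subsection{Final complexity and feasibility}

\begin{proposition}\label{prop:outer}
Let $B$ be simple, and suppose that $B+S$ has a zero of norm at most $R$. Algorithm~\ref{alg:outer} runs in time $\tO(d\gamma)$ and returns $z$ and $a\in B(z)$. With high probability, $\norm{a+Sz}\le R/\gamma$ and $\norm z\le2R$.
\end{proposition}

\begin{proof}
Each $B_k$ is simple and $\lambda$-strongly monotone, so the time bound follows from Theorems~\ref{thm:mult} and~\ref{thm:iter}. The inclusion $a\in B(z)$ is the definition of $J_B$. Assume from now on that all $2K$ subroutine calls succeed.

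For $0\le k\le K$, let $u_k$ be the zero of
\[
F_k(z)=B(z)+g_k+S(z-p_k)+\sum_{i=0}^k\lambda_i(z-p_i),
\]
and let $D_k=\norm{u_k-p_k}$. By \eqref{eq:prox}, $D_0\le R$. For $k<K$, the zero of $B_k+S$ is $u_k-p_k$, so
\[
\norm{p_{k+1}-u_k}\le D_k/8,\qquad\norm{p_{k+1}-p_k}\le9D_k/8 .
\]
Hence the error $\xi_{k+1}=g_{k+1}-g_k-S(p_{k+1}-p_k)$ has norm at most $\lambda D_k/8$.

We treat this error as a shift of the new regularization center. Indeed, $F_{k+1}(z)=F_k(z)+\lambda_{k+1}(z-q)$ for $q=p_{k+1}-\xi_{k+1}/\lambda_{k+1}$, and $\norm{q-p_{k+1}}\le D_k/16$. By \eqref{eq:prox},
\[
D_{k+1}\le\norm{u_k-q}+\norm{q-p_{k+1}}\le D_k/8+2D_k/16=D_k/4 .
\]
Thus $D_k\le4^{-k}R$, and in particular $D_K\le\lambda R$. Summing geometric series gives
\[
\norm{u_K-p_i}\le\tfrac32\,4^{-i}R,\qquad\norm{p_K}\le\tfrac32R,\qquad\norm{g_K-Sp_K}\le\lambda R/6 .
\]
It follows that $v=\sum_{i\le K}\lambda_i(u_K-p_i)$ has norm at most $3\lambda R$.

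The inclusion $0\in F_K(u_K)$ can be written as $u_K=J_B\big(u_K-g_K-S(u_K-p_K)-v\big)$. Since $J_B$ is $1$-Lipschitz, $\norm{z-u_K}\le2D_K+3\lambda R$, and so $\norm{z-p_K}\le6\lambda R$. We conclude that $\norm z\le2R$ and
\[
\norm{a+Sz}=\norm{(p_K-z)+S(z-p_K)+(Sp_K-g_K)}\le13\lambda R=R/\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:outer} to \eqref{eq:SB} with $\gamma=\zeta/\delta$. By Lemma~\ref{lem:incl}, we obtain a $\mu$-centered triple with $\norm{(x;y)}\le2R$ and residual $\varrho\le\alpha R/\gamma\le\delta\norm AR$.

Now let $\mu=0$, and write $v_p=Ax-b$ and $v_d=c-A^\top y-s$. Using $x^\top s=x^{*\top}s^*=0$, we get
\begin{align*}
c^\top(x-x^*)&=y^\top v_p+v_d^\top(x-x^*)-s^\top x^*\le\varrho\,\norm{(x-x^*;y)}\le3R\varrho,\\
c^\top(x-x^*)&=y^{*\top}v_p+s^{*\top}x\ge-R\varrho .\qedhere
\end{align*}
\end{proof}

\subsection{Reaching high precision}

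We work under the assumptions of Theorem~\ref{thm:high}. For $\mu>0$ and interior $x$, let
\[
G_\mu(z)=\alpha(B_\mu+S)(z)=(c-\mu x^{-1}-A^\top y;\ Ax-b).
\]
To restart the algorithm, we need to convert a small residual into a small distance from the central path.

\begin{lemma}\label{lem:eb}
Let $\mu\in[\epsilon,\mu_0]$.
\begin{enumerate}
\item If $\norm{G_\mu(z)}<\frac19\sqrt{\mu/\nu}$, then $\norm{z-z(\mu)}\le2\nu\norm{G_\mu(z)}$.
\item If $\mu\le\mu'\le\min\{2\mu,\mu_0\}$, then $\norm{z(\mu')-z(\mu)}\le\chi\sqrt{2\nu\mu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Jacobian of $G_\mu$ at $z(\mu)$ is
\[
M=\begin{bmatrix}H&-A^\top\\A&0\end{bmatrix},\qquad H=\tfrac\mu2\nabla^2\varphi(x(\mu)).
\]
Differentiating $x\circ\mu x^{-1}=\mu e$ in $x$ gives $\Arw(s)=\Arw(x)H$ at the $\mu$-center. Hence $\norm{N(\mu)(v_x;v_y;-Hv_x)}=\norm{M(v_x;v_y)}$ for all $v_x,v_y$, which shows that $\norm{M^{-1}}\le\nu$. For a unit vector $q$ and $w=M^{-\top}q$, we have $w_x^\top Hw_x=w^\top M^\top w=w^\top q\le\nu$. By the Cauchy--Schwarz inequality,
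\begin{equation}\label{eq:half}
\norm{M^{-1}(H^{1/2}v;0)}\le\sqrt\nu\,\norm v\qquad\text{for all }v\in\R^n .
\end{equation}

For part 1, put $\Delta=z-z(\mu)$, $\varrho=\norm{G_\mu(z)}$, $E=\norm{H^{1/2}\Delta_x}$ and $t=E\sqrt{2/\mu}$. Suppose first that $z$ lies in the open set $U=\{z:t<1/3\}$. Integrating \eqref{eq:sc} along the segment gives
\[
G_\mu(z)=M\Delta+(H^{1/2}v;0)\qquad\text{with}\qquad\norm v\le\frac t{1-t}E\le\frac E2 .
\]
Taking the inner product with $\Delta$ yields $E^2/2\le\varrho\norm\Delta$. Then by \eqref{eq:half},
\[
\norm\Delta\le\nu\varrho+\sqrt\nu E/2\le\nu\varrho+\sqrt{\nu\varrho\norm\Delta/2}\le\tfrac32\nu\varrho+\tfrac14\norm\Delta .
\]
So on $U$ we have $\norm\Delta\le2\nu\varrho$, and consequently $t^2\le8\nu\varrho^2/\mu$.

It remains to show that $z\in U$ whenever $G_\mu(z)$ lies in the open ball $D$ of radius $\frac19\sqrt{\mu/\nu}$ around $0$. Since $\nabla^2\varphi\succ0$ and $A^\top$ is injective, $G_\mu$ is injective and has a nonsingular Jacobian everywhere. Thus $G_\mu(U)\cap D$ is open, and it contains $0$. It is also closed in $D$, because its preimage lies in the compact subset $\{t^2\le8/81,\ \norm\Delta\le\sqrt{\nu\mu}\}$ of $U$. Hence $D\subseteq G_\mu(U)$, and injectivity finishes part 1.

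For part 2, let a dot denote the derivative along the path. From $N(\dot x;\dot y;\dot s)=(0;0;e)$ we get $\norm{\dot z}\le\nu\sqrt r$. We also have $M\dot z=(x^{-1};0)=(Hx/\mu;0)$ and $x^\top Hx=\mu r$, so \eqref{eq:half} gives $\norm{\dot z}\le\sqrt{\nu r/\mu}$. Therefore
\[
\norm{z(\mu')-z(\mu)}\le\min\{\sqrt{\nu r\mu},\ \nu\mu\sqrt r,\ 2R\}.
\]
The minimum of the last two terms is at most their geometric mean, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Given a point $p$, compute $Sp$ classically and run Algorithm~\ref{alg:outer} on the simple operator $z\mapsto B_\mu(p+z)+Sp$. By Proposition~\ref{prop:outer}, this takes time $\tO(\nnz(A)+n\gamma)$, and adding $p$ to the output gives a point $p^+$ with
\begin{equation}\label{eq:restart}
\norm{G_\mu(p^+)}\le\alpha\norm{p-z(\mu)}/\gamma .
\end{equation}

Suppose that $\norm{p-z(\mu')}\le\sqrt{\nu\mu'}$, as holds initially with $\mu'=\mu_0$. Let $\mu=\max\{\mu'/2,\epsilon\}$. By part 2 of Lemma~\ref{lem:eb}, $\norm{p-z(\mu)}\le3\chi\sqrt{\nu\mu}$. With $\gamma=30\alpha\nu\chi$, inequality \eqref{eq:restart} gives $\norm{G_\mu(p^+)}\le\frac1{10}\sqrt{\mu/\nu}$. Part 1 then gives $\norm{p^+-z(\mu)}\le\sqrt{\nu\mu}$, so the invariant is restored.

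After $O(\log(2\mu_0/\epsilon))$ such steps, we have $\mu=\epsilon$ and residual at most $\frac1{10}\sqrt{\epsilon/\nu}$. From then on we keep $\mu=\epsilon$ and use $\gamma=4\alpha\nu$. By part 1 and \eqref{eq:restart}, each further call halves the residual. A union bound over all calls completes the proof.
\end{proof}

\subsection{Lower bounds}

To prove Theorem~\ref{thm:lower}, we hide a sign vector in the column sums of a matrix. Let $p=m-2$ and $q=n-m-1\ge p$. Let $h$ be the least integer with $h\ge10^6p\delta/\zeta$ and $h\equiv p\pmod 2$, and let $\beta=h/p$. Since $p\ge256$ and $\zeta\le\sqrt p$,
\[
10^6\delta/\zeta\le\beta\le\frac1{10\zeta}+\frac2p\le\frac1{4\zeta},\qquad \frac1\beta=\Omega(\min\{\zeta/\delta,m\}).
\]

Let $\mathcal Y$ be the set of matrices $Y\in\{\pm1\}^{p\times q}$ whose column sums are all $\pm h$. Write $\sigma_jh$ for the $j$-th column sum, and put $\hat\sigma=\sigma/\sqrt q$, $u=\mathbf 1/\sqrt p$ and $W=Y-\beta\mathbf 1\sigma^\top$. To $Y$ we associate the SOCP
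\begin{equation}\label{eq:hard}
\begin{array}{ll}
\min& u^\top v/\sqrt p+t/\zeta\\[2pt]
\text{s.t.}& Ya/\sqrt{pq}+v/\sqrt p+tu/\zeta=0,\qquad a_0/\zeta=1/\zeta,\qquad v_0/\zeta=11/\zeta,\\[2pt]
&x=(a_0;a;v_0;v;t)\in\cL^{q+1}\times\cL^{p+2}.
\end{array}
\end{equation}
Our family consists of the programs with $\norm W\le10\sqrt q$.

\begin{lemma}\label{lem:hard}
A uniformly random $Y\in\mathcal Y$ belongs to the family with probability at least $1-e^{-q}$. Each member is strictly feasible, has $\norm A_F\le3\zeta\norm A$, and has a $0$-center with $\norm{(x^*;y^*)}\le16$. If $x\in\cL$ satisfies \eqref{eq:task} for a member, then $\operatorname{sign}a_j=\sigma_j$ for at least $0.9q$ indices $j$.
\end{lemma}

\begin{proof}
Given $\sigma$, the columns $W_j$ are independent. Each is a random permutation of a fixed vector, with entries of mean zero in an interval of length $2$. Permutation distributions are negatively associated \cite{JP83}. So if all entries of $f$ have the same sign, Hoeffding's lemma gives
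\[
\E e^{f^\top W_j}\le\prod_i\E e^{f_iW_{ij}}\le e^{\norm f^2/2}.
\]
Splitting a general $f$ into its positive and negative parts and using Cauchy--Schwarz gives $\E e^{f^\top W_j}\le e^{\norm f^2}$. Hence $\Pr[f^\top Wf'>5\sqrt q]\le e^{-25q/4}$ for unit vectors $f,f'$. The norm $\norm W$ is at most twice the maximum of $f^\top Wf'$ over $\frac14$-nets of the two spheres, which have sizes at most $9^p$ and $9^q$. A union bound proves the first statement.

For a member of the family, $\norm A_F^2=2+3/\zeta^2\le5$. Since $Y/\sqrt{pq}=\beta u\hat\sigma^\top+W/\sqrt{pq}$ and $\zeta\le\sqrt p$, we have $1/\zeta\le\norm A\le13/\zeta$. Setting $a$, $v$ and $t$ to zero gives a strictly feasible primal point. Making the last two multipliers very negative gives a strictly feasible dual point. Substitution shows that
\[
x^*=(1;\hat\sigma;11;-W\hat\sigma/\sqrt q;-\beta\zeta),\qquad y^*=(u;-\beta\zeta;0),\qquad s^*=(\beta;-\beta\hat\sigma;0;0;0)
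\]
is a $0$-center. It has $\norm{(x^*;y^*)}^2\le226\le16^2$, and its value is $\OPT=-\beta$.

Finally, let $x$ satisfy \eqref{eq:task}. Then $\norm{Ax-b}\le208\delta/\zeta$ and $c^\top x\le-\beta+9984\delta/\zeta$. Multiplying the first block of equations by $u^\top$ gives $|c^\top x+\beta\hat\sigma^\top a|\le208\delta/\zeta$. Therefore
\[
\hat\sigma^\top a\ge1-\frac{10192\,\delta}{\zeta\beta}\ge0.98,\qquad\norm a\le a_0\le1+208\delta .
\]
It follows that $\norm{a-\hat\sigma}^2\le0.1$. Each wrong sign contributes at least $1/q$ to this quantity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The absolute values of the entries of $A$ do not depend on $Y$. So each cell of the data structure depends on at most one entry of $Y$, and it suffices to count queries to $Y$. Run a $T$-query algorithm on a uniform $Y\in\mathcal Y$, and choose $j\in\{1,\dots,q\}$ uniformly. By Lemma~\ref{lem:hard}, the guess $\operatorname{sign}a_j$ equals $\sigma_j$ with probability at least $\frac23\cdot0.9\,(1-e^{-q})\ge0.59$.

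\emph{Quantum algorithms.} Column $j$ has $(p+h)/2$ entries equal to $\sigma_j$. Obtain $Y'$ by flipping a uniformly random set of $h$ of them, which reverses $\sigma_j$. The triples $(Y,Y',j)$ and $(Y',Y,j)$ have the same distribution. Given $Y$, any fixed entry is flipped with probability at most $2\beta/q$.

Let $\psi_Y$ and $\psi_{Y'}$ be the purified states of the algorithm before some query, and let $P$ project the query register onto the flipped entries. The query changes $\ip{\psi_Y}{\psi_{Y'}}$ by at most
\[
2\norm{P\psi_Y}\norm{P\psi_{Y'}}\le\norm{P\psi_Y}^2+\norm{P\psi_{Y'}}^2,
\]
which has expectation at most $4\beta/q$. The inner product is initially $1$. At the end, the probabilities of guessing $\sigma_j(Y)$ on $Y$ and on $Y'$ differ on average by at least $0.59-0.41=0.18$. Thus the final states satisfy $\E\sqrt{1-|\ip{\psi_Y}{\psi_{Y'}}|^2}\ge0.18$, and concavity gives $\E|\ip{\psi_Y}{\psi_{Y'}}|\le0.99$. Hence $T=\Omega(q/\beta)$.

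\emph{Classical algorithms.} The expected number of queries to column $j$ is at most $T/q$. Stop the algorithm if it tries to make more than $\ell=50T/q$ of them, and simulate the other columns. This determines the sign of one random column with probability at least $0.57$ from at most $\ell$ entries. By symmetry, these entries are draws without replacement.

Suppose that $\ell\le p/8$. After any history, the probabilities of drawing $+1$ under the two signs lie in $[1/4,3/4]$ and differ by at most $2\beta$. By the chain rule, the relative entropy between the two transcripts is $O(\ell\beta^2)$. Pinsker's inequality then forces $\ell=\Omega(\beta^{-2})$. In all cases, $T=\Omega(q\min\{\beta^{-2},p\})$.

Since $q=\Omega(n)$, both bounds follow.
\end{proof}

\section{Quantum Support-Vector Machines}

Let the columns of $X\in\R^{n\times m}$ be $m$ training examples, with the bias represented by a constant feature. In this section $m$ may exceed $n$. Let $Z$ be the matrix $X^\top$ with each row multiplied by its label. For a parameter $C>0$, the soft-margin SVM minimizes
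\[
P(w)=\norm w^2+C\sum_{i=1}^m\max\{0,\,1-(Zw)_i\}.
\]
In \cite{KPS21} this problem is first reduced to an SOCP. Proposition~\ref{prop:outer} applies to it directly, and the norm of the solution can be bounded in advance.

\begin{theorem}\label{thm:svm}
Let $Z$ be stored in QRAM and let $0<\epsilon\le1$. With high probability, a vector $w$ with $P(w)\le\min P+\epsilon Cm$ can be computed in time
\[
\tO\big((n+m)(1+\sqrt C\,\norm X_F/\epsilon)\big).
\]
\end{theorem}

\begin{proof}
Let $Q=[0,\sqrt C]^m$, with normal cone $\mathcal N_Q$, and let $\Phi(w,\theta)=\norm w^2+\sqrt C\,\theta^\top(\mathbf 1-Zw)$. Then $P(w)=\max_{\theta\in Q}\Phi(w,\theta)$. Saddle points of $\Phi$ exist, and they are the zeros of
\[
F(w;\theta)=\big(2w-\sqrt CZ^\top\theta;\ \sqrt C(Zw-\mathbf 1)+\mathcal N_Q(\theta)\big)=\sqrt C\alpha\,(B+S)(w;\theta).
\]
Here $S$ is as in \eqref{eq:SB} with $A=Z$ and $\alpha\le\norm X_F$. The operator $B$ acts coordinatewise and is simple. A saddle point has $\norm{w^*}^2\le P(0)=Cm$ and $\norm{\theta^*}^2\le Cm$, so we may take $R=\sqrt{2Cm}$.

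With $\gamma=1+3\sqrt C\alpha/\epsilon$, Proposition~\ref{prop:outer} returns $(w;\theta)$ such that some $(v_1;v_2)\in F(w;\theta)$ has norm at most $\epsilon\sqrt{Cm}/2$. Since $Q$ has diameter $\sqrt{Cm}$, we have $P(w)-\Phi(w,\theta)\le\sqrt{Cm}\,\norm{v_2}$. Since $\Phi$ is quadratic in $w$, we have $\Phi(w,\theta)-\min_{w'}\Phi(w',\theta)=\norm{v_1}^2/4$. Finally, $\min_{w'}\Phi(w',\theta)\le\min P$. Together these give
\[
P(w)-\min P\le\epsilon Cm/2+\epsilon^2Cm/16\le\epsilon Cm .\qedhere
\]
\end{proof}

The experiments of \cite{KPS21} use $m=2n$, $C=1$ and duality gap $0.1$, which corresponds to an additive error of about $0.1m$. They give a fitted running time of $n^{2.591}$ on random instances. For the same parameters, Theorem~\ref{thm:svm} guarantees time $\tO(n^2)$ on every data set with bounded features, and time $\tO(n^{1.5})$ when the examples have bounded norm.

\begin{thebibliography}{99}
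\small

\bibitem{AG03} F.~Alizadeh and D.~Goldfarb. Second-order cone programming. \emph{Math. Program.} 95:3--51, 2003.

\bibitem{AZ18} Z.~Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.

\bibitem{Amb02} A.~Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. Syst. Sci.} 64:750--767, 2002.

\bibitem{ACGN23} J.~van Apeldoorn, A.~Cornelissen, A.~Gily\'en and G.~Nannicini. Quantum tomography using state-preparation unitaries. \emph{SODA}, 2023.

\bibitem{AGr23} S.~Apers and S.~Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215.

\bibitem{Heis26} \emph{Approximate Nash equilibria in zero-sum games via Heisenberg-scaling quantum estimation.} arXiv:2612.39580, 2026.

\bibitem{Aug26} B.~Augustino, A.~Harkness, M.~Mohammadisiahroudi, G.~Nannicini, T.~Terlaky and L.~Zuluaga. Quantum interior point methods for second-order cone optimization problems. arXiv:2612.29163, 2026.

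\bibitem{BC17} H.~Bauschke and P.~Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.

\bibitem{BHMT02} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305:53--74, 2002.

\bibitem{CJST19} Y.~Carmon, Y.~Jin, A.~Sidford and K.~Tian. Variance reduction for matrix games. \emph{NeurIPS}, 2019.

\bibitem{CGJ19} S.~Chakraborty, A.~Gily\'en and S.~Jeffery. The power of block-encoded matrix powers. \emph{ICALP}, 2019.

\bibitem{CL22} L.~Chen and L.~Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. arXiv:2208.05925.

\bibitem{CGW24} Y.~Chen, A.~Gily\'en and R.~de Wolf. A quantum speed-up for approximating the top eigenvectors of a matrix. arXiv:2405.14765.

\bibitem{Dal23} A.~Dalzell et al. End-to-end resource analysis for quantum interior point methods and portfolio optimization. arXiv:2211.12489.

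\bibitem{GDM25} M.~I.~Franco Garrido, A.~Dalzell and S.~McArdle. Quantum and classical algorithms for SOCP based on the multiplicative weights update method. arXiv:2507.14127.

\bibitem{JP83} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11:286--295, 1983.

\bibitem{KOS26} I.~Karmarkar, L.~O'Carroll and A.~Sidford. Solving matrix games with near-optimal matvec complexity. \emph{STOC}, 2026. arXiv:2601.02347.

\bibitem{KP17} I.~Kerenidis and A.~Prakash. Quantum recommendation systems. \emph{ITCS}, 2017.

\bibitem{KP20} I.~Kerenidis and A.~Prakash. Quantum gradient descent for linear systems and least squares. \emph{Phys. Rev. A} 101:022316, 2020.

\bibitem{KPS21} I.~Kerenidis, A.~Prakash and D.~Szil\'agyi. Quantum algorithms for second-order cone programming and support vector machines. \emph{Quantum} 5:427, 2021. arXiv:1908.06720.

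\bibitem{MT20} Y.~Malitsky and M.~Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. \emph{SIAM J. Optim.} 30:1451--1472, 2020.

\bibitem{MT00} R.~Monteiro and T.~Tsuchiya. Polynomial convergence of primal-dual algorithms for the second-order cone program based on the MZ-family of directions. \emph{Math. Program.} 88:61--83, 2000.

\bibitem{NN94} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{SZ23} A.~Sidford and C.~Zhang. Quantum speedups for stochastic optimization. \emph{NeurIPS}, 2023.

\bibitem{WY23} M.~Wei and G.~Ye. Solving second-order cone programs deterministically in matrix multiplication time. MIT PRIMES manuscript, 2023.

\end{thebibliography}

\end{document}
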